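# Distributed Spectrum Assignment for a Time-Invariant Linear System with Shared Controller Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-invariant linear distributed controller is described for a jointly controllable, jointly observable, $m$-channel, $n$-dimensional linear system in continuous or discrete time. The agents communicate over a constant, directed, strongly connected graph. If the system has no fixed eigenvalues, the closed-loop spectrum can be freely assigned with each agent broadcasting one scalar and keeping fewer than $n/m+4$ states. In fact, any even dimensions $q_i\ge2$ summing to at least $n+2m$ will do. If there are fixed eigenvalues of generic geometric multiplicity at most $\delta$, then $\delta+1$ scalars and $n/m+2\delta+4$ states per agent suffice. Longer messages reduce the dimension further. For systems with scalar channels and no fixed eigenvalues, on graphs of bounded in-degree, the least worst-case dimension per agent with messages of length at most $\beta$ is shown to be of order
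$$\max\{1,\ \mu/m,\ n/(m\beta),\ \sqrt{n/m}\},$$
where $\mu$ is the smaller of the controllability and observability indices. The proofs establish existence by a degree argument and give no bound on the gains.

## I. Introduction

A controllable and observable linear system of dimension $n$ can be given any closed-loop spectrum by a compensator of dimension $n-1$. When the sensors and actuators belong to $m$ communicating agents, the usual approach is a distributed observer, in which every agent stores and transmits an estimate of the whole state. The network then carries about $mn$ states. This paper asks whether it can manage with about as many states as a single compensator, divided among the agents at will, and how much it must communicate to do so.

### A. The Problem

There are $m\ge2$ agents, with labels in $\mathbf m=\{1,\dots,m\}$. Agent $i$ measures $y_i$ and applies $u_i$, where
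$$\dot x=Ax+\sum_{i\in\mathbf m}B_iu_i,\qquad y_i=C_ix,\qquad x\in\mathbb R^n. \tag{1}$$
Let $B$ be the block row of the $B_i$ and $C$ the block column of the $C_i$. We assume throughout that $(A,B)$ is controllable and $(C,A)$ is observable. Individual $B_i$ and $C_i$ may be zero. We write $\mu$ for the smaller of the controllability index of $(A,B)$ and the observability index of $(C,A)$. The channels are *scalar* if every $u_i$ and $y_i$ is one-dimensional.

The set $\mathcal N_i$ consists of $i$ and the labels of the agents that agent $i$ hears. The neighbor graph $\mathbb N$ has an arc from $j$ to $i$ for each $j\in\mathcal N_i\setminus\{i\}$, and is assumed to be strongly connected. A *distributed controller* is a family of real systems
$$
\begin{aligned}
\dot z_i&=H_iz_i+K_iy_i+\sum_{j\in\mathcal N_i\setminus\{i\}}H_{ij}w_j,\\
u_i&=M_iz_i+F_iy_i+\sum_{j\in\mathcal N_i\setminus\{i\}}M_{ij}w_j,\\
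w_i&=J_iz_i+J_i'y_i .
\end{aligned}\tag{2}
$$
Agent $i$'s *dimension* is $q_i=\dim z_i$, and its *message length* is $\beta_i=\dim w_i$. We put $q=\sum_iq_i$.

For given $q_i$ and $\beta_i$, a real monic polynomial of degree $n+q$ is *assignable* if it is the characteristic polynomial of (1), (2) for some choice of the coefficients. The spectrum is *freely assignable* if all such polynomials are. The problem is to find the dimensions and message lengths for which this holds.

Everything below also applies in discrete time, with $\dot x$ read as $x(t+1)$. Each agent then sends one message per step, and free assignment includes deadbeat control.

One more invariant of (1) is needed. Put $A_F=A+\sum_iB_iF_iC_i$ and
$$\delta(\lambda)=\min_{F_1,\dots,F_m}\dim\ker(\lambda I-A_F),\qquad \delta=\max_{\lambda\in\mathbb C}\delta(\lambda).$$
The minimum is attained outside a proper algebraic set of gains, so it is the same for real and for complex $F_i$. The numbers $\lambda$ with $\delta(\lambda)>0$ are the *fixed eigenvalues* of [7]. If $A$ is cyclic, then $\delta\le1$.

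### B. Background

This work was prompted by the distributed observer of Wang and Morse [1], which builds on Park and Martins [2]. That observer has a freely assignable spectrum and total dimension $mn+m-1$, and its agents exchange $n$-vectors. The closing section of [1] asks how dimension can be traded against communication, and how locally known inputs can be handled. Han et al. [3] lower the total dimension to $mn-\sum_i\operatorname{rank}C_i$. Feedback controllers in which the agents exchange state estimates are developed in [4]–[6].

Estimating the full state cannot be made cheap on a sparse graph. The first observer design equation of [1] forces the estimator states and measurements in each neighborhood to have total dimension at least $n$.

Liu, Wang, Fullmer and Morse [4] also give a design without an observer, and this is the closest earlier result. Broadcast integrators remove the fixed eigenvalues. The method of Corfmat and Morse [8] then assigns the spectrum with a Brasch–Pearson compensator [9] located at one agent, whose dimension can be of order $n$ or more.

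Sharing a compensator's dimension among channels was studied by Anderson and Linnemann [10] for almost all systems with two scalar channels. Bounds for generic multi-channel systems are given in [11], [12]. The use of a network itself as the compensator is proposed in [13], and the signaling needed for stabilization is characterized in [14].

We answer the question of dimension versus communication for feedback control, in three parts.

1. The compensator can be divided among the agents in essentially any proportions, for every system (1) and every strongly connected graph (Theorem 1). The cost is at most one scalar per message beyond what is needed with unlimited dimensions (Corollary 1).
2. With longer messages, the total dimension can be much smaller than $n$ (Theorem 2).
3. For scalar channels, no fixed eigenvalues and bounded in-degree, the resulting trade-off is optimal in the worst case up to a constant factor (Theorem 3 and Corollary 2).

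Several ingredients are borrowed. The auxiliary integrators come from [4]. Perturbing a compensator whose closed-loop polynomial vanishes identically is the method of [15], [16]. Degree arguments for inverse eigenvalue problems go back to Friedland [17], and the parameter count in Theorem 3 follows [18].

In continuous time, an approximate form of our controller can be understood as high-gain averaging of the kind used in [5]. That explanation gives neither an exact spectrum nor anything in discrete time, where each hop costs a step. The linearization used in [15], [16] is also unavailable, because it is singular at our base point. The main new step is to show that two states per agent make the real topological degree at that point equal to $\pm m!$.

## II. Controller Design Equations

Let $\mathcal P_k$ be the space of real polynomials in $s$ of degree at most $k$, and put $a(s)=\det(sI-A)$.

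Let $L$ be the Laplacian of $\mathbb N$. Thus $L_{ij}=-1$ for $j\in\mathcal N_i\setminus\{i\}$, all other off-diagonal entries are zero, and the rows sum to zero. By strong connectivity and the matrix-tree theorem, every proper principal minor of $L$ is positive. Moreover $\operatorname{adj}L=\mathbf 1\pi'$, where $\mathbf 1$ is the vector of ones and $\pi_i>0$ is the principal minor omitting $i$. With $\bar\pi=\pi/\sum_i\pi_i$, it follows that
$$\eta(\eta I+L)^{-1}\to\mathbf 1\bar\pi'\qquad\text{as }\eta\to0. \tag{3}$$

Fix integers $e_i\ge0$ and real vectors $f_i$. Put $q_i=e_i+2$ and $b=\sum_iB_if_i$. Each agent broadcasts a scalar $w_i$ and implements
$$P_i(s)w_i=-R_i(s)\sum_{j\in\mathcal N_i}L_{ij}w_j+\epsilon S_i(s)y_i,\qquad u_i=f_iw_i. \tag{4}$$
Here $P_i\in\mathcal P_{q_i}$, $R_i\in\mathcal P_{e_i}$, $S_i$ is a row with entries in $\mathcal P_{e_i}$, and $\epsilon$ is real. If $P_i$ has degree exactly $q_i$, the observer canonical form realizes (4) with $q_i$ states, one of which is $w_i$. So (4) is then of the form (2).

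Write $P$ and $R$ for the diagonal matrices of the $P_i$ and $R_i$. Let $G$ have entries $G_{ij}=S_iC_i(sI-A)^{-1}B_jf_j$, and define
$$\chi=a\,\det(P+RL-\epsilon G). \tag{5}$$
This is the determinant of the polynomial system matrix of (1), (4). It lies in $\mathcal P_{n+q}$, and its coefficient of $s^{n+q}$ is the product of the coefficients of $s^{q_i}$ in the $P_i$. Consequently, if $\phi$ is monic of degree $n+q$ and
$$\chi=\epsilon\phi\quad\text{with }\epsilon\ne0, \tag{6}$$
then every $P_i$ has full degree and the closed-loop characteristic polynomial is $\phi$.

We look for solutions of (6) near $P=0$, $\epsilon=0$, where $\chi$ vanishes identically. Write
$$\chi=a\,\Delta(P,R)-\epsilon N(P,R,S,\epsilon),\qquad \Delta(P,R)=\det(P+RL), \tag{7}$$
where $N$ is polynomial in $s$, in $\epsilon$ and in all the coefficients.

Put $\hat R_i=\prod_{j\ne i}R_j$. Since $\operatorname{adj}(RL)=\mathbf 1\pi'\operatorname{diag}(\hat R_i)$, the value $N(0,R,S,0)$ is the left side of
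$$\boxed{\ \sum_{i\in\mathbf m}\pi_i\hat R_iS_iC_i\operatorname{adj}(sI-A)\,b\ \equiv\ -\phi\pmod a\ } \tag{8}$$
We call (8) the *controller design equation*. The graph enters it only through the $\pi_i$, which can be absorbed into the $S_i$.

A solution $(R,S)$ of (8) is *regular* if both of the following hold.

- The $R_i$ are pairwise coprime and have degrees exactly $e_i$.
- The derivative of the left side of (8), reduced modulo $a$, with respect to $(R,S)$ has rank $n$.

**Proposition 1.** *Suppose $\mathbb N$ is strongly connected and $\phi$ is real and monic of degree $n+q$. If (8) has a regular solution, then $\phi$ is assigned by a controller of the form (4).*

The proof is given in Section VI.

## III. Static Feedback

To solve (8) we want $(A,b)$ to be controllable. Some $f_i$ achieve this whenever $A$ is cyclic [19]. A general system is brought to this case as follows.

Fix $r\ge0$ and $g>0$. Give each agent a vector $\zeta_i\in\mathbb R^r$, which it broadcasts and which obeys
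$$\dot\zeta_i=-g\sum_{j\in\mathcal N_i}L_{ij}\zeta_j+v_i. \tag{9}$$
The *extended system* (1), (9) has dimension $n+mr$. Its $i$th channel has input $(u_i,v_i)$ and output $(y_i,\zeta_i)$, and it is again jointly controllable and jointly observable. Let $\tilde C_i$ be its output matrices, and let $\tilde A$ be its state matrix after real static feedback is applied in each channel.

**Proposition 2.** *Suppose $\mathbb N$ is strongly connected.*

*(a) Let $r\ge\max\{0,\delta-1\}$ and let $Z\subset\mathbb C$ be finite. If $r=\delta-1$, assume that $Z$ contains no fixed eigenvalue of (1). Then, for each $g>0$ and all static gains outside a proper algebraic set, $\tilde A$ is cyclic and has no eigenvalue in $Z$.*

*(b) Let $r\ge\max\{1,\delta\}$ and $\sum_ie_i\ge\mu_o+\lfloor n/r\rfloor$, where $\mu_o$ is the observability index of $(C,A)$. One can choose $g$, the static gains, and distinct real numbers $p_{ij}$, $1\le j\le e_i$, so that $\tilde A$ is cyclic, no $p_{ij}$ is an eigenvalue of $\tilde A$, and the rows of the matrices $\tilde C_i$ and $\tilde C_i(\tilde A-p_{ij}I)^{-1}$ together span a space of dimension $n+mr$.*

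This too is proved in Section VI. When (4) is applied to the extended system, agent $i$ has dimension $e_i+r+2$ and message length $r+1$.

## IV. Distributed Controllers

### A. Short Messages

For an integer $k\ge0$, let $\langle k\rangle$ be the largest even integer not exceeding $k$. Suppose for the moment that $A$ is cyclic, that $a$ and $\phi$ are coprime, and that
$$e=\sum_i\langle e_i\rangle\ge n.$$

Choose vectors $f_i$ and rows $k_i$ so that, with $c=\sum_ik_iC_i$, the triple $(c,A,b)$ is controllable and observable. Then $\nu=c\operatorname{adj}(sI-A)b$ is coprime to $a$.

Let $\ell_i=1$ when $e_i$ is even. When $e_i$ is odd, let $\ell_i$ be real and linear, with the roots of the $\ell_i$ distinct from one another and from the roots of $a$. Put $\ell=\prod_i\ell_i$ and try
$$R_i=\ell_i\rho_i,\qquad S_i=R_ik_i/\pi_i,\qquad \deg\rho_i=\langle e_i\rangle .$$
With $\rho=\prod_i\rho_i$, the design equation becomes
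$$\nu\ell\rho\equiv-\phi\pmod a. \tag{10}$$

Equation (10) has a solution $\rho_0$ of degree less than $n$, and $\rho_0$ is coprime to $a$. Pick a real $h$ of degree $e-n$ coprime to $\rho_0$. Then $\rho=\rho_0+t\,ah$ solves (10) for every real $t$. A multiple root of $\rho$ occurs only if $-t$ is a critical value of the nonconstant function $\rho_0/(ah)$. So for all but finitely many $t$, the polynomial $\rho$ has degree $e$, has simple roots, and is coprime to $\ell$.

Because the numbers $\langle e_i\rangle$ are even, such a $\rho$ is a product of real polynomials $\rho_i$ of these degrees. The resulting $R_i$ are pairwise coprime. By partial fractions, first-order variations of the $\rho_i$ produce every variation of $\rho$ in $\mathcal P_e$. Since $e\ge n$ and $\nu\ell$ is invertible modulo $a$, the solution is regular. Proposition 1 therefore assigns $\phi$.

For a general system, apply this construction to the extended system, using Proposition 2(a) with $Z$ the set of roots of $\phi$. This proves the first main result.

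**Theorem 1.** *Suppose (1) is jointly controllable and jointly observable and $\mathbb N$ is strongly connected. Let $r\ge0$, let every message have length $r+1$, and let $q_i\ge r+2$ be any integers with*
$$\sum_{i\in\mathbf m}\langle q_i-r-2\rangle\ \ge\ n+mr.$$

*(a) If $r\ge\delta$, the closed-loop spectrum is freely assignable.*

*(b) If $r=\delta-1$, every real monic polynomial of degree $n+q$ that vanishes at no fixed eigenvalue is assignable.*

*In particular, one may take all $q_i$ equal and less than $n/m+2r+4$.*

Thus, if $A$ is cyclic, scalar messages give every positive exponential rate of convergence. The theorem also shows that sharing the dimension costs at most one scalar per message, whatever the system and the strongly connected graph.

**Corollary 1.** *Under the assumptions of Theorem 1 on (1) and $\mathbb N$, suppose that for each $\lambda\in\mathbb C$ some controller (2), with message lengths $\beta_i$ and any dimensions, keeps $\lambda$ out of the closed-loop spectrum. Then the spectrum is freely assignable with message lengths $\beta_i+1$ and any dimensions $q_i\ge\beta_i+2$ satisfying*
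$$\sum_i\langle q_i-\beta_i-2\rangle\ge n+\sum_i\beta_i .$$

**Proof of Corollary 1:** Extend (1) by $\dot\zeta_i=v_i$, $\zeta_i\in\mathbb R^{\beta_i}$. Let channel $i$ have input $(u_i,v_i)$ and measure $y_i$ and $\zeta_j$, $j\in\mathcal N_i$.

Fix $\lambda$ and a controller that avoids it. After a small perturbation, each $\lambda I-H_i$ is invertible. Eliminating the $z_i$ from the closed-loop eigenvector equations gives relations
$$u_i=T_i\omega_i,\qquad w_i=T_i'\omega_i,$$
where $\omega_i$ lists $y_i$ and the messages that agent $i$ hears. Together with $\lambda x=Ax+\sum_iB_iu_i$, these relations have only the zero solution.

Replace $w$ by $\zeta$, and apply the complex static feedback $u_i=T_i\omega_i$, $v_i=(\lambda-1)\zeta_i+T_i'\omega_i$. The extended system then has exactly these eigenvector equations at $\lambda$. So it has no fixed eigenvalue, and Theorem 1(a) applies to it with $r=0$. ∎

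### B. Long Messages

Suppose next that $A$ is cyclic, and that the rows of the $C_i$ and $C_i(A-p_{ij}I)^{-1}$ span a space of dimension $n$. Here the $p_{ij}$, $1\le j\le e_i$, are distinct real numbers outside the spectrum of $A$. Choose the $f_i$ so that $(A,b)$ is controllable, and put
$$R_i=\prod_{j=1}^{e_i}(s-p_{ij}),\qquad S_i=\frac{R_i}{\pi_i}\Big(\sigma_{i0}+\sum_{j=1}^{e_i}\frac{\sigma_{ij}}{s-p_{ij}}\Big),$$
where the $\sigma_{ij}$ are free real rows.

Modulo $a$ we have $(s-p)\operatorname{adj}(sI-A)\equiv(A-pI)\operatorname{adj}(sI-A)$. Hence the left side of (8) is congruent to
$$\Big(\prod_iR_i\Big)\,v\operatorname{adj}(sI-A)b,\qquad v=\sum_i\Big(\sigma_{i0}C_i+\sum_j\sigma_{ij}C_i(A-p_{ij}I)^{-1}\Big).$$
The row $v$ is arbitrary. By controllability, $v\operatorname{adj}(sI-A)b$ ranges over $\mathcal P_{n-1}$. Finally, $\prod_iR_i$ is invertible modulo $a$. So the left side of (8) is a surjective linear function of the $\sigma_{ij}$, and (8) has a regular solution for every $\phi$.

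Proposition 2(b) supplies these hypotheses for the extended system. This yields the following theorem in the case where $\mu$ is the observability index.

**Theorem 2.** *Suppose (1) is jointly controllable and jointly observable and $\mathbb N$ is strongly connected. Let $r\ge\max\{1,\delta\}$. The closed-loop spectrum is freely assignable with messages of length $r+1$ and any dimensions $q_i\ge r+2$ such that*
$$\sum_{i\in\mathbf m}(q_i-r-2)\ \ge\ \mu+\lfloor n/r\rfloor .$$

The other case follows by duality. The controller just constructed has the form
$$\dot z_i=H_iz_i+K_iy_i+E_i\sum_jL_{ij}J_jz_j,\qquad u_i=M_iz_i+F_iy_i,$$
where each $J_j$ has $r+1$ rows. Construct such a controller for the transposed system and the reversed graph, and then transpose the closed loop. The result is a controller for (1) on $\mathbb N$ in which agent $j$ broadcasts the $r+1$ scalars $E_j'z_j$.

### C. Lower Bounds

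The next theorem applies to all controllers of the form (2). Put $d=\max_i|\mathcal N_i|$. Call a polynomial *full* if none of its coefficients vanishes. Every real Hurwitz polynomial is full.

**Theorem 3.**

*(a) For every system (1) with scalar channels, free assignability with $q_i\le\bar q$ and $\beta_i\le\beta$ implies*
$$n\le m(\bar q+1)\big(1+d\min\{\beta,\bar q+1\}\big).$$

*(b) For each integer $\mu$ with $n/m\le\mu\le n$, there is a system with scalar channels, no fixed eigenvalues and both indices equal to $\mu$, for which assigning a full polynomial requires $q\ge\mu/2-1$ on every graph. For $\mu=n$ it requires $q\ge n-1$.*

*(c) On the directed cycle, there is a system with $\delta=1$ for which assigning a full polynomial requires $q\ge n+m-3$.*

*(d) For each $k\ge1$ there is a system with $\delta=k$ that cannot be stabilized on any graph unless some message has length at least $k$.*

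The proof is in Section VI. Parts (b) and (c) show that the total $n+2m$ in Theorem 1 has the right leading term, and that an additive term proportional to $m$ cannot be avoided. Part (d) shows that the message length in Theorem 1(b) is optimal in the worst case. Part (a) shows that, for scalar channels with $d$ and $\beta$ bounded, the order $n/m$ cannot be improved for any system.

**Corollary 2.** *Let $\mathbb N$ be strongly connected, let $\beta\ge1$, and let $n/m\le\mu\le n$. Consider all $n$-dimensional systems with scalar channels, no fixed eigenvalues, and smaller index at most $\mu$. Let $q^*$ be the least integer such that each of them admits free assignment with some $q_i\le q^*$ and $\beta_i\le\beta$. Then*
$$\frac{\kappa}{2d}-1\ \le\ q^*\ \le\ 8\kappa,\qquad \kappa=\max\Big\{1,\ \frac\mu m,\ \frac n{m\beta},\ \sqrt{\frac nm}\Big\}.$$

**Proof of Corollary 2:** Theorem 3(a) gives $q^*+1\ge n/(2dm\beta)$ and $(q^*+1)^2\ge n/(2dm)$. Theorem 3(b) gives $q^*+1\ge\mu/(2m)$. Together these prove the lower bound.

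If $\beta=1$, Theorem 1 gives $q^*\le n/m+4\le5\kappa$. If $\beta\ge2$, take $r=\min\{\beta-1,\lceil\sqrt{n/m}\,\rceil\}$. Then $r\le2\kappa$ and $n/(mr)\le2\kappa$, so Theorem 2 gives
$$q^*\le r+2+\lceil(\mu+n/r)/m\rceil\le8\kappa .\qquad∎$$

## V. Degree Theory

We use four standard properties of the Brouwer degree [20]. Let $\Omega\subset\mathbb R^k$ be bounded and open, and let $\Phi:\bar\Omega\to\mathbb R^k$ be continuous with no zero on $\partial\Omega$. The integer $\deg(\Phi,\Omega)$ satisfies the following.

1. If it is nonzero, then $\Phi$ has a zero in $\Omega$.
2. It is unchanged by a homotopy with no zeros on $\partial\Omega$, and hence by a sufficiently small perturbation of $\Phi$.
3. If $\Phi$ is smooth and its Jacobian determinant is nonzero at each zero, then the degree is the sum of the signs of these determinants.
4. The degree of a Cartesian product of maps is the product of their degrees.

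Orientations will not matter, since we only need the degree to be nonzero.

## VI. Analysis

We begin with the map $\Delta$ in (7). Fix pairwise coprime real polynomials $R_i^0$ of degrees exactly $e_i$, and a real number $s_0$ at which none of them vanishes. Define
$$\Sigma=\{(P_1,\dots,P_m):\ P_i\in\mathcal P_{q_i},\ \ P_i(s_0)=0\text{ for }i\ge2\}.$$
This space has dimension $q+1$, and $\Delta(\cdot,R)$ maps it into $\mathcal P_q$, which has the same dimension.

**Lemma 1.** *There is an open ball $\Omega$ about $0$ in $\Sigma$ such that, for all $R$ near $R^0$, the only zero of $\Delta(\cdot,R)$ in $\bar\Omega$ is $P=0$. Moreover,*
$$\deg(\Delta(\cdot,R^0),\Omega)=\pm m!.$$

**Proof of Lemma 1:** Expansion in principal minors gives
$$\Delta(P,R)=\sum_{\emptyset\ne T\subset\mathbf m}\gamma_T\prod_{i\in T}P_i\prod_{i\notin T}R_i, \tag{11}$$
where $\gamma_T>0$ is the principal minor of $L$ omitting $T$, and $\gamma_{\mathbf m}=1$. For $t\in[0,1]$, let $\Delta_t$ be the sum (11) with $\gamma_T$ replaced by $\gamma_T(t)=(1-t)\gamma_T+t>0$.

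*Step 1: the zero is isolated.* We show this uniformly for $t\in[0,1]$ and $R$ near $R^0$. Suppose $P\in\Sigma$ is small and $\Delta_t(P,R)=0$. Let $T_0=\{i:\deg P_i>e_i\}$.

Assume $T_0$ is nonempty. Divide $\Delta_t$ by $\prod_{i\in T_0}P_i\prod_{i\notin T_0}R_i$ and let $s\to\infty$. Every term with $T\not\supset T_0$ tends to zero, so
$$0=\sum_{T\supset T_0}\gamma_T(t)\prod_{i\in T\setminus T_0}\tau_i,\qquad \tau_i=\lim_{s\to\infty}P_i/R_i\quad(i\notin T_0).$$
The $\tau_i$ are $O(\|P\|)$. The sum is therefore $\gamma_{T_0}(t)+O(\|P\|)$, which is nonzero for small $P$. This contradiction shows that $\deg P_i\le e_i$ for all $i$.

On the subspace of $\Sigma$ where these inequalities hold,
$$\Delta_t(P,R)=\sum_i\gamma_{\{i\}}(t)P_i\hat R_i+O(\|P\|^2),$$
and the linear part is injective. Indeed, if it vanishes, coprimality shows that $R_i$ divides $P_i$, so $P_i$ is a constant multiple of $R_i$. The condition at $s_0$ gives $P_i=0$ for $i\ge2$, and then $P_1=0$.

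By compactness, there is one ball $\Omega$ such that $P=0$ is the only zero in $\bar\Omega$ for all these $t$ and $R$. Every smaller ball has the same property.

*Step 2: the degree.* By Step 1 and homotopy invariance, it suffices to treat
$$\Delta_1(P,R^0)=\prod_iQ_i-\prod_iR_i^0,\qquad Q_i=R_i^0+P_i .$$
For small $\tau>0$, put $\omega_j=1+j\tau(s-s_0)^2$, $j\in\mathbf m$. The degree equals that of the nearby map
$$P\ \mapsto\ \prod_iQ_i-\prod_iR_i^0\prod_j\omega_j. \tag{12}$$

Surround the distinct roots of the $R_i^0$ by small disjoint discs. Shrink $\Omega$ so that, by Rouché's theorem, each $Q_i$ has exactly $e_i$ roots in the discs belonging to $R_i^0$. For small $\tau$, the roots of the $\omega_j$ lie outside all the discs.

At a zero of (12), each $Q_i$ therefore has degree $q_i$ and is divisible by $R_i^0$. The quotient is a real quadratic dividing $\prod_j\omega_j$. The $\omega_j$ are distinct and irreducible over $\mathbb R$, and the values at $s_0$ fix all constant factors. Hence the zeros of (12) are exactly
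$$Q_i=R_i^0\,\omega_{\sigma(i)},\qquad \sigma\text{ a permutation of }\mathbf m .$$
All $m!$ of them lie in $\Omega$ when $\tau$ is small.

The derivative of (12) is the map $X\mapsto\sum_iX_i\prod_{j\ne i}Q_j$ on $\Sigma$. By the argument in Step 1, it is invertible whenever the $Q_i$ are pairwise coprime, have degrees $q_i$, and are nonzero at $s_0$.

Consider all tuples $Q_i=R_i^0\vartheta_i$, where the $\vartheta_i$ are distinct irreducible real quadratics, coprime to $\prod_jR_j^0$, with $\vartheta_i(s_0)=1$. They are parametrized by ordered $m$-tuples of distinct points in the open upper half-plane with finitely many points removed. This parameter space is connected, and the derivative is invertible throughout it. So all $m!$ zeros have Jacobian determinants of the same sign. ∎

**Proof of Proposition 1:** Let $(R^0,S^0)$ be a regular solution of (8). Choose an affine family $(R(\theta),S(\theta))$, $\theta\in\mathbb R^n$, passing through it at $\theta=0$, along which the derivative in the definition of regularity is invertible.

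Divide by $a$:
$$\phi+N(P,R(\theta),S(\theta),\epsilon)=a\,\Psi(P,\theta,\epsilon)+E(P,\theta,\epsilon),$$
with $\Psi\in\mathcal P_q$ and $E\in\mathcal P_{n-1}$. Both depend polynomially on their arguments. By (7), every zero of the map
$$\Phi_\epsilon(P,\theta)=\big(\Delta(P,R(\theta))-\epsilon\Psi(P,\theta,\epsilon),\ \ E(P,\theta,\epsilon)\big)$$
satisfies $\chi=\epsilon\phi$. The domain $\Sigma\times\mathbb R^n$ and the codomain $\mathcal P_q\times\mathcal P_{n-1}$ have equal dimensions.

Take $\Omega$ from Lemma 1. Take a ball $\Omega'$ about $\theta=0$ so small that Lemma 1 applies to $R(\theta)$ on $\bar\Omega'$, and $\theta=0$ is the only zero there of $E(0,\theta,0)$. This zero is nondegenerate by regularity. Consider the homotopy
$$\big(\Delta(P,R(t\theta)),\ \ E(tP,\theta,0)\big),\qquad 0\le t\le1 .$$
At any zero in $\bar\Omega\times\bar\Omega'$, the first component forces $P=0$, and the second then forces $\theta=0$. At $t=1$ the map is $\Phi_0$. At $t=0$ it is a product of maps of degrees $\pm m!$ and $\pm1$.

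Thus $\Phi_0$ has nonzero degree on $\Omega\times\Omega'$, and so does $\Phi_\epsilon$ for small $\epsilon\ne0$. A zero of $\Phi_\epsilon$ solves (6). ∎

Two lemmas are needed for Proposition 2. The first is a form of a classical fact about static feedback.

**Lemma 2.** *Let $Z\subset\mathbb C$ be finite. For any multi-channel system and all real gains $F_i$ outside a proper algebraic set, each eigenvalue $\lambda$ of $A_F$ is either fixed, with geometric multiplicity $\delta(\lambda)$, or simple and outside $Z$.*

**Proof of Lemma 2:** Write $\det(sI-A_F)=a_0(s)\,a_1(s,F)$, where $a_1$ has no nonconstant factor depending on $s$ alone. The roots of $a_0$ are the fixed eigenvalues.

The determinant is affine in each entry of each $F_i$, so $a_1$ has no repeated factor. Its discriminant in $s$ is therefore a nonzero polynomial in $F$. For each $\lambda$, the polynomial $a_1(\lambda,F)$ is also nonzero. Exclude the zeros of the discriminant, and the zeros of $a_1(\lambda,F)$ for $\lambda$ fixed or in $Z$. Exclude also the gains for which the nullity at some fixed eigenvalue exceeds its minimum. ∎

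We will use the following elementary fact twice:
$$\xi W=0,\quad Wx=0,\quad \xi W_1x\ne0\quad\Longrightarrow\quad \operatorname{rank}(W+tW_1)>\operatorname{rank}W\ \text{ for small }t\ne0. \tag{13}$$

**Lemma 3.** *Let $(C,A)$ be observable with index $\mu_o$, and let every eigenvalue of $A$ have geometric multiplicity at most $r$. There is a real matrix $\Gamma$ with $r$ rows such that $(\Gamma C,A)$ is observable with index at most $\mu_o+\lfloor n/r\rfloor$.*

**Proof of Lemma 3:** Put $k=\lfloor n/r\rfloor$. Let $O(\Gamma)$ be the block column of the matrices $\Gamma CA^t$, $0\le t<\mu_o+k$. By the Hautus test, $(\Gamma C,A)$ is observable for almost all $\Gamma$. Choose such a $\Gamma$, with rows $\Gamma_j$, at which $O(\Gamma)$ has maximal rank. Let $O(\Gamma)x=0$.

The $r(k+1)>n$ rows $\Gamma_jCA^t$ with $t\le k$ are dependent. So
$$\sum_j\Gamma_jC\,h_j(A)=0$$
for some $h_j\in\mathcal P_k$, not all zero. Multiplying this relation by $A^t$, for $0\le t<\mu_o$, gives left null vectors of $O(\Gamma)$. By (13) and maximality of the rank,
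$$\sum_j\tilde\Gamma_jCA^th_j(A)x=0\qquad\text{for every }\tilde\Gamma\text{ and }0\le t<\mu_o .$$
Hence $CA^th_j(A)x=0$ for each $j$ and each such $t$, and therefore $h_j(A)x=0$.

Since some $h_j$ is nonzero, the smallest $A$-invariant subspace containing $x$ is spanned by the vectors $A^tx$ with $t<k$. These lie in $\ker\Gamma C$. Observability of $(\Gamma C,A)$ gives $x=0$. ∎

**Proof of Proposition 2:** (a) Let $\tilde\delta(\lambda)$ be the invariant $\delta(\lambda)$ of the extended system. By Lemma 2, it suffices to show that
$$\tilde\delta(\lambda)\le\max\{0,\ \delta(\lambda)-r\}. \tag{14}$$

Choose $F$ attaining $\delta(\lambda)$, and apply the complex gains
$$u_i=F_iy_i+M_i\zeta_i,\qquad v_i=(\lambda-\eta)\zeta_i+\eta K_iy_i .$$
For small $\eta\ne0$, eliminating the $\zeta_i$ shows that $\lambda I-\tilde A$ has the same nullity as
$$\lambda I-A_F-\sum_{i,j}\big[\eta(\eta I+gL)^{-1}\big]_{ij}B_iM_iK_jC_j .$$
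By (3), as $\eta\to0$ this matrix tends to
$$\lambda I-A_F-\Big(\sum_iB_iM_i\Big)\Big(\sum_j\bar\pi_jK_jC_j\Big)=\lambda I-A_F-BXC,$$
where $X$ can be any matrix of rank at most $r$.

By the Hautus tests and (13), a suitable output feedback of rank one lowers any positive nullity by one. Output feedback preserves controllability and observability, so the step can be repeated. Some $X$ of rank at most $r$ therefore leaves nullity at most $\max\{0,\delta(\lambda)-r\}$. Rank cannot decrease under a sufficiently small perturbation, and (14) follows.

(b) By Lemma 2, choose real $F$ so that all eigenvalues of $A_F$ have geometric multiplicity at most $r$. The observability index of $(C,A_F)$ is still $\mu_o$. Take $\Gamma$ from Lemma 3 for this pair, and choose the $K_j$ so that $\sum_j\bar\pi_jK_jC_j=\Gamma C$.

Choose distinct nonzero real $p_{ij}$ outside the spectrum of $A_F$. By partial fractions, the rows of the matrices $\Gamma C(p_{ij}I-A_F)^{-1}$ span the same space as the rows of
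$$\Gamma CA_F^t\prod_{i,j}(p_{ij}I-A_F)^{-1},\qquad 0\le t<\sum_ie_i .$$
By Lemma 3, this space has dimension $n$.

Now apply $u_i=F_iy_i$ and $v_i=K_iy_i$. A vector annihilated by all the $\tilde C_i$ has the form $(x,0)$. For large $g$, the $\zeta_i$ component of $(pI-\tilde A)^{-1}(x,0)$ is
$$\sum_j\big[(pI+gL)^{-1}\big]_{ij}K_jC_j(pI-A_F)^{-1}x .$$
By (3), this tends to $p^{-1}\Gamma C(pI-A_F)^{-1}x$ as $g\to\infty$. So the required spanning property holds for all sufficiently large $g$.

Fix such a $g$. The spanning property, together with the exclusion of the $p_{ij}$ from the spectrum, holds for all static gains outside a proper algebraic set. By part (a), the gains can also be chosen to make $\tilde A$ cyclic. ∎

**Proof of Theorem 3:** (a) A message longer than $q_i+1$ can be replaced by $(z_i,y_i)$. We may therefore assume that all messages have length at most $\bar\beta=\min\{\beta,\bar q+1\}$.

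Agent $i$ then has at most $1+(d-1)\bar\beta$ inputs and at most $1+\bar\beta$ outputs. A generic realization can be put in controllable canonical form with respect to its first input. In that form it has at most $q_i(2+d\bar\beta)$ parameters, together with at most $1+d\bar\beta$ feedthrough coefficients.

Every assignable polynomial lies in the Zariski closure of the image of these parameters. Free assignability thus requires
$$n+q\le\sum_i\big[q_i(2+d\bar\beta)+1+d\bar\beta\big],$$
which gives the stated inequality.

(b) Take $k=\lceil n/\mu\rceil\le m$ decoupled chains $y_i=s^{-l_i}u_i$. All have length $\mu$, except possibly the last, which is shortened so that $\sum_il_i=n$. The remaining channels are zero. This system has no fixed eigenvalues, and both of its indices equal $\mu$.

Let $K(s)$ be the transfer matrix of the whole controller on these $k$ channels, and let $a_K$ be the characteristic polynomial of the controller. The closed-loop polynomial is
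$$a_K\det\big(\operatorname{diag}(s^{l_i})-K(s)\big).$$
The product of $a_K$ with any minor of $K$ lies in $\mathcal P_q$. So the closed-loop polynomial is a sum of terms $s^lh(s)$ with $h\in\mathcal P_q$, where $l$ is a sum of some of the $l_i$. The only possible values of $l$ below $\mu$ are $0$ and $l_k$. Hence at most $2(q+1)$ of the lowest $\mu$ coefficients are nonzero, and at most $q+1$ are nonzero if $\mu=n$.

(c) Let the cycle be $1\to2\to\cdots\to m\to1$. Take $y_1=s^{-n}u_m$, with all other input and output matrices zero. The controller's transfer function from $y_1$ to $u_m$ has relative degree at least $m-2$. The closed-loop polynomial is therefore $s^na_K-h$ with $\deg h\le q-m+2$. A nonzero coefficient of $s^{n-1}$ requires $q\ge n+m-3$.

(d) Take $A=C_1=B_2=I_k$, with all other input and output matrices zero. If $\beta_1<k$, the equations
$$z_1=H_1z_1+K_1x,\qquad J_1z_1+J_1'x=0$$
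have a nonzero solution $(x,z_1)$. Setting all other $z_i$ to zero gives a closed-loop eigenvector with eigenvalue $1$. So the closed loop is not asymptotically stable in either continuous or discrete time. ∎

## VII. Concluding Remarks

For the purpose of assigning a closed-loop spectrum over a strongly connected graph, the agents need not estimate the state. Apart from an overhead proportional to the message length at each agent, the network needs no more states than the $n-1$ that a centralized compensator requires in the worst case. Those states may be placed almost anywhere, and Theorem 2 exchanges them for longer messages.

The results have limits. Proposition 1 is an existence statement about a perturbation of a singular controller. The gains it produces may be very large, and nothing has been shown about transients or robustness. The design also uses the whole model and the whole graph.

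Corollary 2 is sharp only up to a factor depending on the in-degree, so the correct trade-off on dense graphs remains to be found. The same is true for channels with many inputs and outputs. Finally, we do not know whether the additional scalar in Corollary 1 is ever necessary for dividing the dimension in arbitrary proportions.
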